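# Sequential Win Statistics without Projection

Claude

*Autonomous unpublished manuscript*

## Summary

Interim monitoring of the Win Ratio or the Net Benefit relies on a theorem of Zhang and Wu (2024): the win and loss proportions from all analyses of a trial are jointly asymptotically normal. The usual proofs replace these proportions by sums of independent variables and then control the error. We prove the theorem, with the same hypotheses and conclusions, by a single count. A connected family of $r$ pairwise comparisons involves at most $r+1$ of the $N$ subjects, so the joint cumulants of order $r$ of the scaled statistics are $O(N^{1-r/2})$. Only the covariances survive in the limit. The proof uses no projection, remainder term, division into stages or prior central limit theorem. It also gives convergence of all moments, from which we obtain a precise form of the approximate independent increments of the log Win Ratio.

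*Key words:* Sequential Design; Win Ratio; Net Benefit; U-Statistics; Joint Cumulants

## 1. Introduction

Many cardiovascular trials record several outcomes of unequal importance, such as death, hospitalization and functional status. A hierarchical composite endpoint ranks these outcomes and compares each treated subject with each control on the first outcome that separates them. The difference between the resulting win and loss proportions is the Net Benefit (NB) of Buyse (2010), and their quotient is the Win Ratio (WR) of Pocock and others (2012). Both proportions are two-sample U-statistics, which Bebu and Lachin (2016) used to develop inference for a single analysis.

Stopping boundaries require the joint distribution over several analyses. Sen (1974) proved an invariance principle for generalized U-statistics, and Nowak and others (2022) treated group sequential tests of the Mann–Whitney parameter. Bergemann and Hanson (2026) derived independent increments exactly for the NB and approximately for the WR. Zhang and Wu (2024, Theorem 3.4) proved joint asymptotic normality of the sequential win and loss statistics through the Hájek projection. The shortest proof known to us writes this projection and its remainder explicitly, in the manner of Hoeffding (1948). Mao and Kim (2026) take that route in their extension to continuing follow-up.

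Our proof works with the statistics themselves. To find the covariance between two analyses, one counts how two comparisons can share a subject. A cruder count for $r$ comparisons already gives normality.

The tools are classical. Mann and Whitney (1947) obtained the null limit of their statistic from its moments, and Zhong and Kolassa (2017) computed low-order cumulants of its two-stage version. The idea closest to ours, bounding a cumulant by discarding disconnected terms, is that of Janson (1988). Döring and others (2022) survey it, and Liu and Privault (2025) apply it to generalized U-statistics arising from random graphs. We claim neither the theorem nor that method as new. Our contribution is to reduce the sequential theorem to one elementary count, which we prove in full without any limit theorem for U-statistics or dependency graphs.

Section 2 sets out the notation and the facts about cumulants that we use. Section 3 states the counting lemma, the main theorem and the consequences for the NB and the WR. Section 4 discusses the scope of the argument. The proofs are in the Appendix.

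## 2. Win Statistics and Joint Cumulants

This section describes the pairwise scores and then recalls the method of moments in its cumulant form.

### 2.1 Basic Setting for Pairwise Comparisons

Let $\mathcal D_1,\mathcal D_2,\ldots$ be the observed records of the treated subjects and $\mathcal D'_1,\mathcal D'_2,\ldots$ those of the controls. All records are independent, and records in the same arm have the same distribution. A record may contain outcomes of any type, together with censoring indicators.

Let $\varphi_w^{ij}=\varphi_w(\mathcal D_i;\mathcal D'_j)$ indicate that the first untied outcome favors treated subject $i$. Let $\varphi_l^{ij}=\varphi_l(\mathcal D_i;\mathcal D'_j)$ indicate that it favors control $j$. We use only that these kernels are measurable and take values in $\{0,1\}$. For $u,v\in\{w,l\}$, put $\tau_u=\mathbf E\varphi_u^{11}$ and

$$
\xi^{10}_{uv}=\mathbf{Cov}(\varphi_u^{11},\varphi_v^{12}),\qquad
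\xi^{01}_{uv}=\mathbf{Cov}(\varphi_u^{11},\varphi_v^{21}),\qquad
\xi^{11}_{uv}=\mathbf{Cov}(\varphi_u^{11},\varphi_v^{11}).
$$

### 2.2 Joint Cumulants and the Method of Moments

For bounded or jointly normal variables $X_1,\ldots,X_r$, the joint cumulant $\kappa(X_1,\ldots,X_r)$ is the coefficient of $t_1\cdots t_r$ in the Taylor series of $\log\mathbf E\exp(\sum_s t_sX_s)$. Expanding the logarithm, or the exponential that inverts it, gives

$$
\kappa(X_1,\ldots,X_r)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbf E\prod_{s\in B}X_s,
\qquad
\mathbf E\prod_{s=1}^rX_s=\sum_\pi\prod_{B\in\pi}\kappa(X_s:s\in B),
\tag{2.1}
$$

where $\pi$ runs over the partitions of $\{1,\ldots,r\}$. We need three textbook facts (Janson and others, 2000, Section 6.1).

**(K1)** The cumulant is linear in each argument. If all $|X_s|\le1$, its absolute value is at most a constant $c_r$ depending only on $r$.

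**(K2)** The cumulant is zero if its arguments split into two nonempty groups that are independent of each other.

**(K3)** Consider a sequence of centered random vectors of fixed dimension, each bounded, though not necessarily uniformly. Suppose their covariance matrices tend to $\mathbf\Sigma$, and every joint cumulant of $r\ge3$ coordinates, with repeats allowed, tends to zero. Then the vectors converge to $\mathcal N(\mathbf 0,\mathbf\Sigma)$ in distribution and in all mixed moments.

Fact (K1) is read off from (2.1). In (K2), the logarithm is a sum of two functions, neither of which involves all the $t_s$. For (K3), a normal vector has a quadratic log moment generating function, so its cumulants of order $r\ge3$ vanish. By (2.1), all moments therefore converge to the normal ones. Real variables whose moments converge to those of a normal law, possibly degenerate, converge to that law in distribution. The Cramér–Wold device extends this to vectors (Billingsley, 1995, Theorems 30.1, 30.2 and 29.4).

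## 3. Joint Distribution of Win Statistics in Sequential Design

In this section, the trial has a fixed number $K$ of analyses. Analysis $k$ uses the first $m_k$ treated subjects and the first $n_k$ controls. Write $N=m_K+n_K$ and $m_0=n_0=0$. We adopt the sample size condition of Zhang and Wu (2024).

**Condition C1.** *As $N\to\infty$, we have $(m_k-m_{k-1})/N\to\eta_k>0$ and $(n_k-n_{k-1})/N\to\gamma_k>0$ for $k=1,\ldots,K$.*

For $\nu\in\{w,l\}$, the sequential Win and Loss statistics and their two normalizations are

$$
U_{\nu k}=\frac1{m_kn_k}\sum_{i=1}^{m_k}\sum_{j=1}^{n_k}\varphi_\nu^{ij},\qquad
T_{\nu k}=\sqrt N\,(U_{\nu k}-\tau_\nu),\qquad
Z_{\nu k}=\frac{U_{\nu k}-\tau_\nu}{\sqrt{\mathbf V(U_{\nu k})}}.
$$

The limiting covariances will be expressed through

$$
\sigma^{(q)}_{uv}=\frac{\xi^{10}_{uv}}{\eta_1+\cdots+\eta_q}+\frac{\xi^{01}_{uv}}{\gamma_1+\cdots+\gamma_q}.
$$

**Lemma 1.** *Joint Cumulants of Sequential Win and Loss Statistics*

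1. *(Second Order)* For $u,v\in\{w,l\}$ and $p\le q$,
$$
\mathbf{Cov}(U_{up},U_{vq})=\frac{(n_q-1)\xi^{10}_{uv}+(m_q-1)\xi^{01}_{uv}+\xi^{11}_{uv}}{m_qn_q}.
\tag{3.1}
$$

2. *(Higher Orders)* Under Condition C1, for each fixed $r\ge3$ and any choice of indices,
$$
\kappa(T_{\nu_1k_1},\ldots,T_{\nu_rk_r})=O(N^{1-r/2}).
\tag{3.2}
$$

**Remark 1.** Part 1 is the familiar covariance count, carried out for the NB by Zhang and Wu (2024) and Bergemann and Hanson (2026). Appendix A obtains both parts from the same expansion. $\square$

The lemma supplies exactly the hypotheses of (K3), and the main theorem follows.

**Theorem 1.** *Joint Normal Limit of Sequential Win and Loss Statistics* (Zhang and Wu, 2024)

Assume Condition C1. In the matrices below, the entry indexed by $(u,p)$ and $(v,q)$ is given for $p\le q$, and the others follow by symmetry.

1. *(Standardized Version)* When $\xi^{10}_{\nu\nu}+\xi^{01}_{\nu\nu}>0$ for $\nu=w,l$,
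$$
(Z_{w1},Z_{l1},\ldots,Z_{wK},Z_{lK})^\top\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf\Sigma_{Z1}),\qquad
(\mathbf\Sigma_{Z1})_{up,vq}=\frac{\sigma^{(q)}_{uv}}{\sqrt{\sigma^{(p)}_{uu}\sigma^{(q)}_{vv}}}.
$$

2. *(Non-Standardized Version)* With no further assumption,
$$
(T_{w1},T_{l1},\ldots,T_{wK},T_{lK})^\top\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf\Sigma_{Z2}),\qquad
(\mathbf\Sigma_{Z2})_{up,vq}=\sigma^{(q)}_{uv}.
$$

In both parts, all mixed moments converge as well.

**Remark 2.** The positivity in Part 1 says only that the denominators of $\mathbf\Sigma_{Z1}$ are nonzero, so it is implicit in the original statement. Either matrix may be singular. Convergence of moments is an addition to the original statement. The proof is in Appendix B. $\square$

**Remark 3.** Even in its short form, the projection proof has four steps:

1. Construct a linear approximation from conditional expectations.
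2. Show that the remainder is negligible.
3. Apply a central limit theorem to the nested sums, usually after dividing them by arm and stage.
4. Identify the covariances of the projection with the $\xi$'s and transfer the limit back to the statistics.

The second step already requires examining how two comparisons overlap. Our proof keeps only that examination and performs it for $r$ comparisons. It introduces no approximating statistic, and for $r\ge3$ it evaluates no expectation. The method of moments takes the place of the central limit theorem as the external input. $\square$

### 3.1 Canonical Joint Distribution of Net Benefit and Win Ratio

We now turn to the two statistics used for monitoring. Put $\Delta U_k=U_{wk}-U_{lk}$, $\Delta\tau=\tau_w-\tau_l$ and $\Lambda_k=\sigma^{(k)}_{ww}+\sigma^{(k)}_{ll}-2\sigma^{(k)}_{wl}$.

**Proposition 1.** *Sequential Net Benefit*

1. *(Independent Increments)* For $p\le q$, $\mathbf{Cov}(\Delta U_p,\Delta U_q)=\mathbf V(\Delta U_q)$.

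2. *(Joint Normality)* Under Condition C1, $\{\sqrt N(\Delta U_k-\Delta\tau)\}_{k=1}^K$ has a centered normal limit with covariances $\Lambda_q$ for $p\le q$. If all $\Lambda_k>0$, dividing each coordinate by its standard deviation gives a centered normal limit with covariances $\sqrt{\Lambda_q/\Lambda_p}$.

For the WR, suppose $\tau_w,\tau_l>0$. Put $\theta=\log(\tau_w/\tau_l)$ and $\hat\theta_k=\log(U_{wk}/U_{lk})$. A finite sample may contain no wins or no losses. In that case we set $\hat\theta_k=0$, so that its variance is defined. Let

$$
\Gamma_k=\frac{\sigma^{(k)}_{ww}}{\tau_w^2}+\frac{\sigma^{(k)}_{ll}}{\tau_l^2}-\frac{2\sigma^{(k)}_{wl}}{\tau_w\tau_l}.
$$

**Proposition 2.** *Sequential Win Ratio*

Assume Condition C1.

1. *(Asymptotically Independent Increments)* For $p\le q$, both $N\,\mathbf{Cov}(\hat\theta_p,\hat\theta_q)$ and $N\,\mathbf V(\hat\theta_q)$ tend to $\Gamma_q$.

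2. *(Joint Normality)* The vector $\{\sqrt N(\hat\theta_k-\theta)\}_{k=1}^K$ has a centered normal limit with covariances $\Gamma_q$ for $p\le q$. If all $\Gamma_k>0$, dividing each coordinate by its standard deviation gives a centered normal limit with covariances $\sqrt{\Gamma_q/\Gamma_p}$.

**Remark 4.** These correspond to the two propositions of Zhang and Wu (2024). They, like Bergemann and Hanson (2026), state Part 1 of Proposition 2 as an approximate equality obtained by Taylor expansion. The fourth moments from Theorem 1 turn it into a limit. The proofs are in Appendices C and D. $\square$

## 4. Concluding Remarks

The joint normality of sequential win statistics follows from the fact that $r$ connected comparisons involve at most $r+1$ subjects. Their independent increments follow from the absence of $p$ on the right side of (3.1).

These two properties need different assumptions. The proof of (3.2) uses only independent subjects, bounded scores and arm sizes of order $N$. With each score centered at its own mean, it remains valid if pairs are rescored at each analysis, or if the distributions vary with the subject or with $N$. Joint normality then holds whenever the scaled covariances converge, although (3.1) may fail.

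One limitation is the use of boundedness. Win and loss kernels are indicators, so nothing is lost in Theorem 1, but projection also handles square-integrable kernels directly. Scores with estimated censoring weights depend on more than two subjects and fall outside our argument. Mao and Kim (2026) treat that case.

## Appendix

### A. Proof of Lemma 1

Put $h_\nu^{ij}=\varphi_\nu^{ij}-\tau_\nu$, so that $|h_\nu^{ij}|\le1$. By multilinearity,

$$
\kappa(T_{\nu_1k_1},\ldots,T_{\nu_rk_r})
=\frac{N^{r/2}}{\prod_{s=1}^r m_{k_s}n_{k_s}}\sum\kappa\big(h_{\nu_1}^{i_1j_1},\ldots,h_{\nu_r}^{i_rj_r}\big),
\tag{A.1}
$$

where the sum runs over lists of $r$ pairs $(i_s,j_s)$ with $i_s\le m_{k_s}$ and $j_s\le n_{k_s}$. View a list as a graph on the subjects it involves, with an edge joining treated subject $i_s$ to control $j_s$ for each $s$. If the graph is disconnected, the scores in one component are independent of the rest, and the term is zero by (K2). Thus only connected lists contribute.

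*Part 1.* Take $r=2$ and $p\le q$. Each pair in analysis $p$ shares only its treated subject with $n_q-1$ pairs in analysis $q$, only its control with $m_q-1$ pairs, and both subjects with one pair. The corresponding terms are $\xi^{10}_{uv}$, $\xi^{01}_{uv}$ and $\xi^{11}_{uv}$. Summing over the $m_pn_p$ pairs in analysis $p$ and dividing (A.1) by $N$ gives (3.1).

*Part 2.* A connected list involves at most $r+1$ subjects. It can therefore be specified by naming $r+1$ subjects, with repeats allowed, and choosing its $2r$ endpoints among them. So there are at most $N^{r+1}(r+1)^{2r}$ connected lists. By (K1), the absolute value of (A.1) is at most

$$
c_r(r+1)^{2r}\,\frac{N^{r/2}\,N^{r+1}}{(m_1n_1)^r}=O(N^{1-r/2}),
$$

since $m_1n_1/N^2\to\eta_1\gamma_1>0$. $\square$

### B. Proof of Theorem 1

The $T_{\nu k}$ are centered and bounded by $\sqrt N$. By (3.1) and Condition C1, $\mathbf{Cov}(T_{up},T_{vq})\to\sigma^{(q)}_{uv}$ for $p\le q$. By (3.2), all their cumulants of order $r\ge3$ tend to zero. Fact (K3) gives Part 2, including convergence of moments. Part 1 follows because $Z_{\nu k}=T_{\nu k}/\sqrt{\mathbf V(T_{\nu k})}$ and the constants $\mathbf V(T_{\nu k})$ tend to $\sigma^{(k)}_{\nu\nu}>0$. $\square$

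### C. Proof of Proposition 1

By (3.1), $\mathbf{Cov}(U_{up},U_{vq})=\mathbf{Cov}(U_{uq},U_{vq})$ for $p\le q$, and bilinearity gives Part 1. For Part 2, apply Theorem 1 to the linear combinations $\sqrt N(\Delta U_k-\Delta\tau)=T_{wk}-T_{lk}$. Their variances tend to $\Lambda_k$, which gives the standardized statement. $\square$

### D. Proof of Proposition 2

Define

$$
G_k=\frac{T_{wk}}{\tau_w}-\frac{T_{lk}}{\tau_l},\qquad
e_k=\sqrt N(\hat\theta_k-\theta)-G_k,\qquad
S_k=T_{wk}^2+T_{lk}^2.
$$

By Theorem 1, $(G_1,\ldots,G_K)$ converges in distribution and in second moments to a centered normal vector with covariances $\Gamma_q$ for $p\le q$. Both parts therefore follow once we show that $\mathbf Ee_k^2\to0$.

Let $\tau_*=\min(\tau_w,\tau_l)$. Suppose first that $|U_{\nu k}-\tau_\nu|\le\tau_\nu/2$ for both $\nu$. The inequality $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$ then gives $|e_k|\le S_k/(\tau_*^2\sqrt N)$.

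Otherwise $S_k\ge N\tau_*^2/4$. A nonzero $U_{\nu k}$ lies in $[N^{-2},1]$, so $|\hat\theta_k|\le2\log N$ and

$$
|e_k|\le\sqrt N\,(2\log N+|\theta|+2/\tau_*).
$$

In both cases $|e_k|\le C\,S_kN^{-1/2}\log N$, where $C$ depends only on $\tau_w$ and $\tau_l$. Theorem 1 gives $\mathbf ES_k^2=O(1)$, and hence $\mathbf Ee_k^2=O(N^{-1}\log^2N)\to0$.

The same argument permits standardization by the delta-method variance $\mathbf V(G_k)/N$, which is formula (2.6) of Zhang and Wu (2024), in place of $\mathbf V(\hat\theta_k)$. $\square$
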